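# Mirror Descent Value Iteration Is Turing Complete on Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Markov decision process, exact mirror descent modified policy iteration has bounded regret. Geist, Scherrer and Pietquin (2019) left its extension to zero-sum Markov games open. We show that the guarantee does not extend, and that no computable test can tell when it holds. With the Kullback-Leibler divergence, the regret is linear on a three-state game, for every evaluation depth and both types of evaluation step. We then use this game as a clock to make the value iteration version simulate any counter machine. For every rational discount factor there is one fixed game, with two actions per player, in which the losses at a given state are summable if a universal machine halts, and all exceed a constant otherwise. The input of the machine is written in the initial policies. Bounded regret is therefore undecidable, and when the regret is bounded, it admits no computable bound.

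## 1. Introduction

A common way to stabilize reinforcement learning is to penalize the Kullback-Leibler (KL) divergence between consecutive policies. Geist et al. (2019) formalized this as Mirror Descent Modified Policy Iteration (MD-MPI). They proved that the penalty leaves no bias: on every Markov decision process (MDP), the losses of the exact algorithm have a bounded sum. Last-iterate rates were later obtained by Vieillard et al. (2020) for the value iteration version (MD-VI), and by Liu et al. (2025) for unregularized evaluation.

In their Appx. D.5, Geist et al. define regularized Bellman operators for zero-sum Markov games. They point out that the analysis with a fixed regularizer should carry over, and leave the case of a Bregman divergence open. A positive answer is plausible, since the scheme combines two convergent methods: Shapley's value iteration and the proximal point method for matrix games.

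We give a strong negative answer. After some background, we exhibit a small game on which the regret is linear (Sec. 3). We then show that the states of a game can act as arithmetic gates and memory registers for MD-VI (Sec. 4). Our main result follows: whether MD-VI ever finds a good policy from a given state is undecidable (Sec. 5). There is no approximation error, and the algorithm starts from the optimal value function. Proofs are in the appendix.

## 2. Background

Constants $c>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the discount factor and on the game at hand. They never depend on the iteration or on the initial policies.

### 2.1. Zero-sum Markov games

A game has finite state and action sets, a kernel $P$, a reward $r$ and a discount factor $\gamma\in(0,1)$. The maximizer plays $a\sim\mu$ and the minimizer plays $b\sim\nu$. To a function $v$ we associate $q=r+\gamma Pv$ and $T_{\mu,\nu}v=\mathbb E_{a\sim\mu,b\sim\nu}[q(\cdot,a,b)]$.

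The value $v_\mu$ guaranteed by $\mu$ is the fixed point of $\min_\nu T_{\mu,\nu}$. The optimal value $v_*=\max_\mu v_\mu$ is the fixed point of $\max_\mu\min_\nu T_{\mu,\nu}$ (Shapley, 1953). As in Pérolat et al. (2015), the loss is $l_k=v_*-v_{\mu_k}$. The regret is $L_K=\sum_{k=1}^K l_k$.

### 2.2. MD-MPI for games

We insert KL divergences to the previous policies in the operator of Geist et al. (2019, Appx. D.5):
$$T^k_{\mu,\nu}v=T_{\mu,\nu}v-\mathrm{KL}(\mu\|\mu_k)+\mathrm{KL}(\nu\|\nu_k),\qquad T^k_\mu v=\min_\nu T^k_{\mu,\nu}v .$$
The greedy pair $(\mu_{k+1},\nu_{k+1})$ is the unique state-wise saddle point of $T^k_{\mu,\nu}v_k$. For $m\in\{1,2,\dots,\infty\}$, the evaluation step is
$$v_{k+1}=(T^k_{\mu_{k+1}})^m v_k\quad\text{(type 1)},\qquad v_{k+1}=(T^{k+1}_{\mu_{k+1}})^m v_k\quad\text{(type 2)}.$$
MD-VI is type 1 with $m=1$, so that $v_{k+1}$ is the saddle value. Another weight on the divergences amounts to rescaling the rewards. We always take $v_0=0$.

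When the minimizer has a single action, these are the two schemes of Geist et al. Their Cor. 3 then gives, for all $K$,
$$\|L_K\|_\infty\le\frac{2\gamma\|v_*-v_0\|_\infty+\max_{s,a}\ln(1/\mu_0(a|s))}{(1-\gamma)^2}.\tag{1}$$

### 2.3. Two actions per player

Let $a,b\in\{-1,+1\}$. At a given state, write $\mu(a)\propto e^{a\theta}$ and $\nu(b)\propto e^{-b\varphi}$. We call $\theta$ and $\varphi$ the logits. The mean actions are $x=\tanh\theta$ and $y=-\tanh\varphi$. Expand $q_k(a,b)=\bar q_k+ag_k+bg'_k+ab\,\sigma_k$, and let $\ell=\ln\cosh$.

**Proposition 1.** *The greedy step satisfies*
$$\theta_{k+1}=\theta_k+g_k+\sigma_ky_{k+1},\qquad \varphi_{k+1}=\varphi_k+g'_k+\sigma_kx_{k+1}.\tag{2}$$
*For MD-VI, $|v_{k+1}|\le\max_{a,b}|q_k(a,b)|$ and*
$$v_{k+1}=\bar q_k+\ell(\theta_{k+1})-\ell(\theta_k)-\ell(\varphi_{k+1})+\ell(\varphi_k)-\sigma_kx_{k+1}y_{k+1}.\tag{3}$$

In an MDP, $\sigma_k=0$ and (3) telescopes. This identity underlies the analyses of Azar et al. (2012), Vieillard et al. (2020) and Kozuno et al. (2022). In a game the last term remains, and we will use it as a memory.

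## 3. A Game with Linear Regret

### 3.1. The clock

**Definition 1 (Clock).** The states are $s$, $u$ and an absorbing state $\bot$. The reward is $ab$ at $s$ and zero elsewhere. From $s$, the game moves to $u$ with probability $1/100$ if $a=1$, and stays at $s$ with probability $\gamma/100$ if $a=b=-1$. From $u$, it moves to $s$ if $a=1$. All remaining probability goes to $\bot$.

With $\varepsilon=\gamma^2/100$, we have
$$q(s,a,b)=ab+\varepsilon\mathbf 1_{\{a=b=-1\}}v(s)+\tfrac{\varepsilon}{\gamma}\mathbf 1_{\{a=1\}}v(u),\qquad q(u,a,b)=\gamma\mathbf 1_{\{a=1\}}v(s).$$
Matching pennies has value zero, so $v_*=0$.

### 3.2. Analysis

Let $w_k=2\theta_k(u)/\gamma$, so that $w_{k+1}=w_k+v_k(s)$, and let $\zeta_k=(\theta_k(s),\varphi_k(s),w_k)$. This vector follows an expanding spiral.

**Lemma 1.** *There are $\Lambda>1$ and a curve $\zeta(t)=(\theta(t),\varphi(t),w(t))$, $t\ge0$, with $\zeta(0)=(0,\varepsilon-2,-1)$ and the following properties.*

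1. *$|\theta(t)|+|\varphi(t)|\ge c(1+t)$.*
2. *The function $w$ changes sign at times $\tau_1<\tau_2<\cdots$, with $\tau_j\asymp\tau_{j+1}-\tau_j\asymp\Lambda^{j/4}$. Moreover, $|w(t)|\ge\min_j|t-\tau_j|$.*
3. *If $S$ is large enough and $\|\zeta_0-S\zeta(0)\|_\infty\le2/\gamma$, then for both types, all $m$ and all $k$,*
$$\|\zeta_k-S\zeta(k/S)\|_\infty=O\big(S^{-1/2}(S+k)\big).$$

**Theorem 1.** *For every $\gamma\in(0,1)$, the clock has a nonempty open set of initial policies from which, for both types and every $m$,*
$$\liminf_{K\to\infty}L_K(s)/K\ge1 .$$

So no analogue of (1) holds for games. The policy at $u$ remembers the sum of past values at $s$. Through it, the matrix game at $s$ changes in step with the rotation of the two players, and each revolution is wider than the previous one.

### 3.3. Related works

Unregularized policy iteration with simultaneous updates can cycle (van der Wal, 1978; Condon, 1993). Daskalakis et al. (2020) showed that ratio games can violate the Minty condition used to analyze extragradient methods.

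Globally convergent mirror descent methods for Markov games use an additional device, such as a critic with a vanishing learning rate (Wei et al., 2021; Zhang et al., 2022), a fixed entropy term (Cen et al., 2021), or alternation with an averaging method (Song et al., 2023). Zhang et al. observed numerically that exact evaluation can slow down independent natural policy gradient. Following logits along a piecewise linear spiral is a classical technique for replicator dynamics (Gaunersdorfer & Hofbauer, 1995).

## 4. Computing with MD-VI

From now on the algorithm is MD-VI and $\gamma$ is rational.

### 4.1. Networks

**Definition 2 (Network).** A network is a finite set of nodes. For each node $s$ and each $a,b\in\{-1,1\}$, it specifies a map
$$q(s,a,b)=r(s,a,b)+\sum_{s'}p(s,a,b,s')v(s'),$$
with $|r|\le1$ and rational coefficients, of either sign, such that $\sum_{s'}|p(s,a,b,s')|\le\gamma$.

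MD-VI is defined on a network as on a game, and $\|v_k\|_\infty\le1/(1-\gamma)$ by Prop. 1. Negative coefficients cost only a second copy of each node.

**Lemma 2.** *For every network, there is a game with states $s$ and $\bar s$ for each node $s$, and a state $\bot$, on which MD-VI reproduces the iterates of the network at $s$. At $\bar s$, the policies of the two players are exchanged and $v_k(\bar s)=-v_k(s)$.*

Information is carried by sums of values. The **signal** of a node is
$$Z_k(s)=Z_0(s)+\sum_{j=1}^kv_j(s),$$
where $Z_0(s)$ is a bookkeeping constant and $Z_{-1}=Z_0$. Below we prescribe initial logits, and those not mentioned are zero. All estimates allow each initial logit of the network to be moved by at most $1$.

### 4.2. Gates and registers

A **gate** is a node $s$ with $q(s,a,b)=f_a(v)$, for two linear forms $f_+$ and $f_-$. We set $Z_0(s)=\max_af_a(Z_0)$ and $\theta_0=(f_+-f_-)(Z_0)/2$.

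An **expression** is a function built from coordinates by rational linear combinations and maxima. Expressions are Lipschitz, and they include minima and absolute values.

**Lemma 3.**

1. *A gate satisfies $Z_k(s)=\max_af_a(Z_k)+O(1)$. If $f_a(Z_k)-f_{-a}(Z_k)\ge D$, then $v_{k+1}(s)=f_a(v_k)+O(e^{-D})$.*
2. *Let $F$ be an expression in the signals of some input nodes. For every small enough rational $\kappa>0$, there is an acyclic circuit of gates whose output has signal $\kappa F(Z_k)+O(1)$. The modulus of its value is at most the largest modulus of the values of the inputs over the preceding $O(1)$ iterations.*

A **register** is a node $s$ with
$$q(s,a,b)=(a+b)\,g(v)+(1+ab)\,\sigma(v),$$
for two linear forms $g$ and $\sigma$ of $\ell_1$-norm at most $\gamma/4$. Its *control* is $G_k=g(Z_{k-1})$ and its *data* is $H_k=\sigma(Z_{k-1})$, so that $\sigma_k=H_{k+1}-H_k$. We set $\theta_0=\varphi_0=G_0$, and define $X_k$ and $Y_k$ by
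$$\theta_k=G_k+Y_k,\qquad\varphi_k=G_k+X_k .$$

**Lemma 4.** *Let $\varsigma\in\{-1,1\}$. A register has the following properties.*

1. *(Hold.) If $\varsigma\theta_{k+1}\ge D$ and $\varsigma\varphi_{k+1}\ge D$, then $v_{k+1}(s)$, $X_{k+1}-X_k-\varsigma\sigma_k$ and $Y_{k+1}-Y_k+\varsigma\sigma_k$ are all $O(e^{-2D})$.*
2. *(Flip.) Suppose that both logits have sign $\varsigma$ at iteration $k'$ and sign $-\varsigma$ at $k''>k'$, and that $\sum_{k'\le k<k''}|\sigma_k|=O(1)$. Then $X$ and $Y$ vary by $O(1)$ on $[k',k'']$, and*
$$Z_{k''}(s)-Z_{k'}(s)=-2\varsigma(Y_{k'}-X_{k'})+O(1).$$

This gives a way to write. Raise the data to $\eta$, make the control negative, lower the data to zero, and make the control positive again. The signal has then changed by $-4\eta$, and it keeps its new value.

### 4.3. Analysis

A **shear** of $\mathbb R^d$ adds to one coordinate an expression in the other coordinates. Copies of the clock, slightly out of phase, can schedule the writes needed to apply any fixed sequence of shears repeatedly.

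**Proposition 2.** *Let $\Phi$ be a composition of shears of $\mathbb R^d$. There are $c_0>0$ and a network, made of clocks, gates and $d$ registers, with the following property.*

*For every large enough integer $S$ and every $z_0\in\mathbb Q^d$, one can compute rational initial logits for which there are iterations $0=k_0<k_1<\cdots$, with $k_n\asymp S\Lambda^{n/2}$ for $n\ge1$. Let $z_n$ be the vector of register signals at iteration $k_n$. As long as*
$$\sum_{j\le n}(1+\|z_j\|_\infty)\le c_0S\Lambda^{n/2},\tag{4}$$
*the following hold.*

1. *$z_{n+1}=\Phi(z_n)+O(1)$.*
2. *At each $k\in[k_n,k_{n+1}]$, all registers but at most one agree, up to $O(1)$, with a point of the polygonal path from $z_n$ to $\Phi(z_n)$ that applies the shears in turn.*

The error per round is bounded, while the data may grow exponentially. This is what allows a computation to run forever.

## 5. Undecidability

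### 5.1. Analysis

A two-counter machine has configurations $\xi=(\xi^0,\xi^1,\xi^2)\in\{0,\dots,Q\}\times\mathbb N^2$. The *kind* of $\xi$ consists of $\xi^0$ and of which counters $\xi^1,\xi^2$ are zero. One step adds to $\xi$ an integer vector $\Delta$ that depends only on its kind.

On input $I\in\mathbb N$, the machine starts from $(1,I,0)$. It has halted when $\xi^0=0$, and then $\Delta=0$. There is a fixed machine for which the set of inputs on which it halts is undecidable (Minsky, 1967).

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$ and a two-counter machine. There is a game with two actions per player, rewards in $\{-1,0,1\}$, rational transitions, $v_*=0$ and a distinguished state $o$. There is also a computable map from inputs $I$ to positive rational policies $(\mu_0,\nu_0)$. MD-VI started from these policies satisfies the following.*

1. *If the machine has not halted after $n$ steps, then $l_k(o)\ge\gamma/12$ for all $k\le n$.*
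2. *If the machine halts, then $\sum_kl_k(o)<\infty$.*

Nonuniform initial policies can be traded for a larger action set.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$. An instance is a game with rational data and a state $o$, on which MD-VI is run from uniform policies.*

1. *No algorithm separates the instances with $\sup_KL_K(o)<\infty$ from those with $l_k(o)\ge\gamma/12$ for all $k$.*
2. *Over the instances with bounded regret at $o$, no computable function of the instance bounds $\sup_KL_K(o)$. The same holds for the first $k$ such that $l_k(o)<\gamma/12$.*

After Thm. 1, one could still hope for a checkable condition that characterizes success, or for a rate with large instance-dependent constants on the successful instances. Cor. 1 rules out both, if the constants are to be computable.

Returning the best policy so far, as Geist et al. (2019, Prop. 4) suggest for MDPs, does not help. The difficulty comes entirely from the algorithm: in the game of Thm. 2, playing uniformly at random is optimal.

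### 5.2. Related works

The closest result is that of Andrade et al. (2023), who proved that the continuous-time replicator dynamics is Turing complete on general matrix games. Thm. 2 concerns zero-sum games and a discrete algorithm with a fixed step, and the undecidable property is the algorithm's own performance guarantee. For MDPs, Fearnley & Savani (2015) showed that predicting the path of a policy iteration rule is PSPACE-complete, but that algorithm always terminates. We know of no earlier undecidability result for a dynamic programming algorithm on finite zero-sum games.

Simulating machines by piecewise linear maps is classical (Koiran et al., 1994; Siegelmann & Sontag, 1995), and Appx. D adapts this idea to shears with errors. The new ingredients are the clock and the register, which realize such maps inside MD-VI.

## 6. Conclusion

The regret bound of MD-MPI does not survive the addition of a second player. With the KL divergence it fails on a three-state game, and for MD-VI it is undecidable whether the regret from a given state is bounded.

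Thm. 2 concerns the loss at one state. The clocks keep running after the machine halts, so we do not settle the decidability of convergence at all states at once. We also leave open undecidability for $m>1$, for type 2 and for other divergences. Schemes that evaluate $\mu_{k+1}$ against an unregularized best response are not covered.

## A. Proofs of Section 2

**Proof of Proposition 1.** The saddle conditions are
$$\mu_{k+1}(a)\propto\mu_k(a)e^{\mathbb E_{b\sim\nu_{k+1}}q_k(a,b)},\qquad\nu_{k+1}(b)\propto\nu_k(b)e^{-\mathbb E_{a\sim\mu_{k+1}}q_k(a,b)},$$
which give (2). Moreover,
$$\mathrm{KL}(\mu_{k+1}\|\mu_k)=x_{k+1}(\theta_{k+1}-\theta_k)-\ell(\theta_{k+1})+\ell(\theta_k),$$
$$\mathrm{KL}(\nu_{k+1}\|\nu_k)=-y_{k+1}(\varphi_{k+1}-\varphi_k)-\ell(\varphi_{k+1})+\ell(\varphi_k).$$
Substituting these and (2) in the saddle value gives (3). Each player can keep its previous policy at no cost, so the saddle value lies between $\min q_k$ and $\max q_k$. ∎

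## B. Proofs of Section 3

**Proof of Lemma 1.**

*Step 1: the values.* At each state, the operator iterated in the evaluation step is
$$\mathcal E_kv=-\ln\mathbb E_{b\sim\nu'}\exp\big(-\mathbb E_{a\sim\mu_{k+1}}q(a,b)\big)-\mathrm{pen}_k,\qquad q=r+\gamma Pv .$$
For type 1, $\nu'=\nu_k$ and $\mathrm{pen}_k=\mathrm{KL}(\mu_{k+1}\|\mu_k)$. For type 2, $\nu'=\nu_{k+1}$ and $\mathrm{pen}_k=0$. The first term lies between $\min q$ and $\max q$. Comparing $\mu_{k+1}$ with $\mu_k$ in the greedy step gives
$$0\le\mathrm{pen}_k\le\langle\mu_{k+1}-\mu_k,q_k\nu_{k+1}\rangle\le\max q_k-\min q_k .$$

Let $\mathcal B=\{v:|v(s)|\le4,\ |v(u)|\le8\gamma,\ v(\bot)=0\}$. On $\mathcal B$, we have $|q(s,a,b)-ab|\le8\varepsilon\le0.08$ and $q(u,a,b)\in\{0,\gamma v(s)\}$. So if $v_k\in\mathcal B$, the contraction $\mathcal E_k$ maps $\mathcal B$ into itself. Hence all $v_k$ lie in $\mathcal B$, including when $m=\infty$.

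Write $a=\operatorname{sign}\theta$, $b=-\operatorname{sign}\varphi$ and $\iota=\mathbf 1_{\{w>0\}}$, and let $D$ be large. The displays above have two consequences.

- **(a)** The increments of $\zeta_k$ are bounded. Those of $\theta$ and $\varphi$ are within $0.08$ of $y_{k+1}$ and $x_{k+1}$, respectively. If $|\theta|,|\varphi|\ge D$ at iterations $k-1$ and $k$, the increment $v_k(s)$ of $w$ is within $0.08+O(e^{-cD})$ of $ab$.
- **(b)** While $|\theta|,|\varphi|,|w|\ge D$, the operator $\mathcal E_k$ is within $O(e^{-cD})$, on $\mathcal B$, of the evaluation operator of the deterministic policies $(a,b,\iota)$. After $D$ such iterations, $v_k$ is therefore within $O(e^{-cD})$ of their value.

*Step 2: the ideal curve.* Let $\beta_\iota(a,b)=1-\varepsilon\mathbf 1_{\{a=b=-1\}}-\varepsilon\iota\mathbf 1_{\{a=1\}}$. The deterministic policies have value $v=ab/\beta_\iota(a,b)$ at $s$. The associated $q$-function is $q(s,a',b')=a'b'+(1-\beta_\iota(a',b'))v$. By (2), it induces the velocities
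$$\dot w=v,\qquad\frac{d|\theta|}{dt}=\frac{\beta_\iota(a,b)+\beta_\iota(-a,b)}2\,v,\qquad\frac{d|\varphi|}{dt}=-\frac{\beta_\iota(a,b)+\beta_\iota(a,-b)}2\,v .$$
Ideal curves follow these velocities, which are constant on each orthant.

Put $\rho=\varepsilon/(2-\varepsilon)$, and measure $|\theta|$ and $|\varphi|$ in units of $1-\varepsilon/2$. The slopes with respect to $w$ are then as follows.

| | $w<0$ | $w>0$ |
|---|---|---|
| $d\lvert\theta\rvert/dw$, for $b=+1$ | $1+\rho$ | $1$ |
| $d\lvert\theta\rvert/dw$, for $b=-1$ | $1$ | $1-\rho$ |
| $-d\lvert\varphi\rvert/dw$, for $a=+1$ | $1+\rho$ | $1-\rho$ |
| $-d\lvert\varphi\rvert/dw$, for $a=-1$ | $1$ | $1$ |

For $h=(h_-,h_+)$ with positive entries, start from the point
$$\Pi(h)=\big(0,\ -h_--(1-\varepsilon)h_+,\ -h_-\big),$$
written in the original units. The pair $(a,b)$ runs through $(+,+)$, $(+,-)$, $(-,-)$ and $(-,+)$. At the ends of these four stages, $w$ equals $h_+$, $-n_1$, $p_1$ and $-h'_-$, and the curve returns to a point $\Pi(h')$. Equating each rise of $|\theta|$ or $|\varphi|$ with the fall that follows it gives
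$$n_1=(1+\rho)h_-+\rho h_+,\qquad p_1=(1-\rho)h_++\rho n_1,$$
$$(1+\rho)h'_-=n_1-\rho p_1,\qquad(1-\rho)h'_+=p_1-\rho h'_- .$$
Thus $h'=Mh$, with
$$M=\begin{pmatrix}1-\rho^2&\rho^2\frac{1-\rho}{1+\rho}\\[2pt]\rho^2\frac{1+\rho}{1-\rho}&\frac{1+\rho^4}{1-\rho^2}\end{pmatrix}.$$
All entries are positive. So $n_1$, $p_1$ and $h'_\pm$ are positive, and $w$ does cross zero in each stage. The Perron eigenvalue $\Lambda$ of $M$ is at least $M_{22}>1$.

A revolution thus has eight segments. At each of their endpoints, exactly one coordinate vanishes. The moduli of the other two, and the durations of the segments, are nonzero linear forms in $h$ with nonnegative coefficients.

Let $\zeta$ be the curve started at $\Pi(1,1)$. Both entries of $M^j(1,1)$ are $\asymp\Lambda^j$, and $|\dot w|\ge1$. This proves items 1 and 2.

*Step 3: one revolution.* Suppose that an iterate is within $O(1)$ of $\Pi(h)$, where $h_-/h_+$ lies in a fixed compact subset of $(0,\infty)$ and $D=\|h\|^{1/2}$ is large. We follow the eight segments in turn.

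Assume that the iterate is within $O(D)$ of an endpoint, at the ideal time up to $O(D)$. Two coordinates then have modulus at least $cD^2$. By (a), the third moves by at least $0.9$ per iteration, in the direction in which the ideal curve crosses zero. After $O(D)$ iterations it has modulus at least $D$ on the new side, and after $D$ more, (b) applies.

From then on, the increments equal the ideal velocity up to $O(e^{-cD})$, as long as the three moduli are at least $D$. A segment lasts $O(D^2)$ iterations, so these errors add up to $O(1)$. The coordinate that has just crossed moves away from zero, and only the coordinate that vanishes next comes close to zero. So the iterate arrives within $O(D)$ of the next endpoint, at the ideal time up to $O(D)$.

The iterates therefore stay within $O(D)$ of the ideal curve for the whole revolution, and $|\theta|\ge D$ at all but $O(D)$ of them. At the end, $\theta$ crosses zero with bounded increments. Some iterate is then within $O(1)$ of a point $\Pi(h')$, with $h'=Mh+O(D)$.

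*Step 4: all revolutions.* Let $h_j$ be the parameter after $j$ revolutions, with $h_0=(S,S)$. Since $\|M^j\|=O(\Lambda^j)$, induction gives
$$\|h_j-SM^j(1,1)\|=O\Big(\sum_{i<j}\Lambda^{j-i}(S\Lambda^i)^{1/2}\Big)=O(S^{1/2}\Lambda^j).$$
For large $S$, this keeps the ratio of the entries of $h_j$ in a fixed compact set, as Step 3 requires.

Endpoints and durations are linear in $h$, and speeds are bounded. So during revolution $j$, the errors in time and position relative to $S\zeta(\cdot/S)$ are $O(S^{1/2}\Lambda^j)$. As $S+k\asymp S\Lambda^j$ there, item 3 follows. ∎

**Proof of Theorem 1.** Since $v_\mu\le v_*=0$ everywhere, the Bellman equation of $v_\mu$ gives $v_\mu(s)\le\min_bxb=-|x|$. So $l_k(s)\ge|x_k|$.

Initialize as in Lemma 1. By Step 3, $|\theta_k|\ge\|h_j\|^{1/2}$ during all but $O(\|h_j\|^{1/2})$ iterations of revolution $j$, which has length $\asymp\|h_j\|$. The average of $|x_k|$ therefore tends to $1$. ∎

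## C. Proofs of Section 4

**Proof of Lemma 2.** Write $p^\pm$ for the positive and negative parts of $p(s,a,b,s')$.

- At $s$, the actions $(a,b)$ give reward $r(s,a,b)$. They lead to $s'$ with probability $p^+/\gamma$ and to $\bar s'$ with probability $p^-/\gamma$.
- At $\bar s$, the actions $(b,a)$ give reward $-r(s,a,b)$. They lead to $\bar s'$ with probability $p^+/\gamma$ and to $s'$ with probability $p^-/\gamma$.

The remaining probability goes to $\bot$. Initialize $\bar s$ with the policies of $s$, exchanged. If the claim holds at iteration $k$, then $q_k(s,\cdot,\cdot)$ is that of the network and $q_k(\bar s,b,a)=-q_k(s,a,b)$. The saddle problem at $\bar s$ is then the negative of the one at $s$, with the players exchanged. So the claim holds at $k+1$. ∎

**Proof of Lemma 3.** At a gate, (2) gives $2\theta_k=(f_+-f_-)(Z_{k-1})+O(1)$. Summing (3) and using $\ell(\theta)=|\theta|+O(1)$ gives $Z_k(s)=\max_af_a(Z_{k-1})+O(1)$. Values are bounded, so $Z_{k-1}=Z_k+O(1)$. The selection property follows from
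$$v_{k+1}(s)=\ln\mathbb E_{a\sim\mu_k}e^{f_a(v_k)}.$$

For item 2, proceed by induction on the expression. A maximum takes one gate, and a linear combination takes one gate with $f_+=f_-$. At each gate, scale the arguments down to a common factor, small enough for the forms to have norm at most $\gamma$. The bound on the value follows from $|v_{k+1}(s)|\le\max_a|f_a(v_k)|$. ∎

**Proof of Lemma 4.** At a register, (2) and (3) read
$$Y_{k+1}-Y_k=\sigma_ky_{k+1},\qquad X_{k+1}-X_k=\sigma_kx_{k+1},$$
$$v_{k+1}(s)=\sigma_k(1-x_{k+1}y_{k+1})+\big[\ell(\theta)-\ell(\varphi)\big]_k^{k+1}.$$
In case 1, the following hold up to $O(e^{-2D})$. We have $x_{k+1}=\varsigma$ and $y_{k+1}=-\varsigma$. We also have $\ell(\theta)-\ell(\varphi)=\varsigma(Y-X)$ at both $k$ and $k+1$, since increments are bounded. So the first term of $v_{k+1}(s)$ is $2\sigma_k$ and the second is $-2\sigma_k$.

In case 2, sum the three identities over $k$. Up to $O(1)$, the difference $\ell(\theta)-\ell(\varphi)$ equals $\varsigma(Y-X)$ at $k'$ and $-\varsigma(Y-X)$ at $k''$. ∎

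**Proof of Proposition 2.** Let $F_1,\dots,F_A$ be the expressions added by the successive shears. By including zero shears, we may assume that every coordinate is the target of one. The registers start with signals $z_0$.

Using Lemma 3, build circuits for $\kappa F_1,\dots,\kappa F_A$ on the register signals, with a common $\kappa$. The circuit for $F_\alpha$ does not read its target. Then fix an integer $J\ge A/(\gamma^3\kappa)$. Each shear will be applied in $J$ consecutive *slots*, each adding $F_\alpha/J$. The slots are numbered $j=1,\dots,AJ$.

*Step 1: timing.* Let $N=4AJ$. Choose a rational $\delta>0$ with $1+(N+1)\delta<\inf_j\tau_{j+1}/\tau_j$, which is possible by Lemma 1.

Take $N$ clocks. Start clock $i$ at $S_i\zeta(0)$, with $S_i=(1+i\delta)S$, and give its node $s$ the initial signal $-S_i$. By Lemma 1, this signal is
$$W^i_k=S_i\,w(k/S_i)+O\big(S^{-1/2}(S+k)\big).$$
For $n\ge0$, let $t_n=\tau_{2n+1}$ and $t'_n=\tau_{2n+2}$ be the upward and downward zeros of $w$. Put $k_{n+1}=\lceil St'_n\rceil$, and call $[k_n,k_{n+1}]$ *round $n$*. In this round $S+k\asymp S\Lambda^{n/2}$. The round contains the $N$ *windows*
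$$\mathcal W_{n,i}=\{k:|k-S_it_n|\le\delta St_n/4\},\qquad 1\le i\le N,$$
which are separated by gaps of length about $\delta St_n/2$.

For $i<i'$, let $E_{i,i'}=\min(W^i,-W^{i'})$. For large $S$, item 2 of Lemma 1 gives the following.

- Between $\mathcal W_{n,i}$ and $\mathcal W_{n,i'}$, both $W^i$ and $-W^{i'}$ are at least $c(S+k)$.
- From the end of $\mathcal W_{n,i'}$ to the time $(S_i+S_{i'})t'_n/2$, we have $W^{i'}\ge c(S+k)$.
- From that time to the start of $\mathcal W_{n+1,i}$, and also before $\mathcal W_{0,i}$, we have $W^i\le-c(S+k)$.

So outside the windows of index $i$ or $i'$, we have $|E_{i,i'}|\ge c(S+k)$. There, $E_{i,i'}$ is positive exactly between these two windows of a same round.

*Step 2: wiring.* Slot $j$ uses the windows $4j-3,\dots,4j$. The control of a register is a small positive multiple of $-\max_jE_{4j-2,4j}$, up to $O(1)$. The maximum is over the slots that target this register, and it is computed by a circuit.

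For each shear $\alpha$, let $E_\alpha=\max_jE_{4j-3,4j-1}$, the maximum being over its slots. Compute $\kappa'E_\alpha$ by a circuit, for some $\kappa'>0$. Three more gates form a *switch*, with signal
$$\gamma^2\max\{\min(\kappa F_\alpha,\kappa'E_\alpha),\ \min(0,-\kappa'E_\alpha)\}+O(1).$$
This signal is always $O(1+|F_\alpha|)$. Call a quantity *negligible* if it is $O(e^{-c(S+k)})$. Negligible terms have sum $O(1)$ over all $k$. By item 1 of Lemma 3, a switch has two regimes.

- It is *closed* while $E_\alpha\le-c(S+k)$. Its signal is then $O(1)$ and its value is negligible, whatever $F_\alpha$ does.
- It is *open* while $E_\alpha\ge c(S+k)$ and $|F_\alpha|$ is at most a small enough multiple of $S+k$. Its signal is then $\gamma^2\kappa F_\alpha+O(1)$. Up to a negligible term, its value is $\gamma^2$ times that of the circuit for $F_\alpha$ two iterations earlier.

The data form $\sigma$ of a register is $-1/(4J\gamma^2\kappa)$ times the sum of the switches that target it. Its norm is at most $\gamma/4$ by the choice of $J$. The gates are acyclic given the clocks and the registers, so all initial signals and logits are rational and computable.

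*Step 3: one round.* We show by induction on the iterations that, during round $n$, every register satisfies
$$|X|+|Y|=O\Big(\sum_{j\le n}(1+\|z_j\|_\infty)\Big),\tag{5}$$
with a constant independent of $c_0$.

If $c_0$ is small, (4) and (5) imply that the control dominates $X$ and $Y$, except in the windows $4j-2$ and $4j$ of the register's own slots. Outside these windows, the hold property applies with $D\ge c(S+k)$. Its sign is $\varsigma=-1$ between the two windows, and $\varsigma=+1$ otherwise.

Outside its own slots, a register is thus held and its switches are closed. Its value is negligible, and its signal, $X$ and $Y$ vary by $O(1)$ per round.

Consider slot $j$, belonging to shear $\alpha$. Assume that at its start the registers are within $O(1)$ of the point $z$ obtained from $z_n$ by the first $j-1$ partial shears. Throughout the slot, and during the gap before it, all registers other than the target are held. So $F_\alpha$ stays equal to $F_\alpha(z)+O(1)=O(1+\|z_n\|_\infty)$. By Lemma 3, the value of its circuit is negligible during the slot.

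Put $\eta=-F_\alpha(z)/(4J)$. Up to $O(1)$, Lemma 4 describes the target as follows.

1. In window $4j-3$, the switch opens while the register is held with sign $+1$. The data goes from $0$ to $\eta$, and the signal does not change. Let $B$ be the resulting value of $Y-X$.
2. In window $4j-2$, the switch is open and the other switches are closed, so $\sigma_k$ is negligible. The register flips, and its signal changes by $-2B$.
3. In window $4j-1$, the switch closes while the register is held with sign $-1$. The data returns to $0$, so $Y-X$ becomes $B-2\eta$. The signal does not change.
4. In window $4j$, all switches are closed, so $\sigma_k$ is negligible. The register flips back, and its signal changes by $2(B-2\eta)$.

The total change of the signal is $-4\eta+O(1)=F_\alpha(z)/J+O(1)$. During the slot, the data is $O(1+\|z_n\|_\infty)$. So $X$ and $Y$ move by at most this order, which maintains (5).

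The number of slots is fixed and the shears are Lipschitz. Both claims of the proposition follow. ∎

## D. Proofs of Section 5

**Proof of Theorem 2.** Number the kinds of configurations $1,\dots,\Theta$, and write $\Delta_j$ for the increment of kind $j$. Let $\xi_n$ be the configuration after $n$ steps.

*Step 1: the map $\Phi$.* Fix a rational $\lambda\in(1,\Lambda^{1/2})$ and an integer $d'\ge5$ with $\lambda^{d'-1}\ge8(\Theta+1)$. The coordinates are:

- a unit $R$;
- an encoded configuration $U=(U^0,U^1,U^2)$;
- a scratch coordinate $V$;
- $d'-5$ padding coordinates;
- three outputs $O^1,O^2,O^3$.

For a kind $j$ whose first entry is $p$, let
$$\chi_j=\max\Big\{0,\ \min\big\{R,\ 2R-4|U^0-pR|,\ \pm(4U^1-2R),\ \pm(4U^2-2R)\big\}\Big\}.$$
Each sign is $+$ if the corresponding counter is nonzero in this kind, and $-$ otherwise. Suppose that $R>0$ and $\|U-R\xi\|_\infty\le R/4$. Then $\chi_j=R$ if $\xi$ has kind $j$, and $\chi_j=0$ otherwise.

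Similarly, let $\chi'_j=\max\{0,\min\{R,\,2R-4|V-jR|\}\}$. If $|V-j'R|\le R/4$ for an integer $j'$, then $\chi'_j=R\,\mathbf 1_{\{j=j'\}}$.

The map $\Phi$ performs the following operations in order.

1. Add $U^0-R/2$ to each output.
2. Add $\sum_jj\chi_j$ to $V$.
3. Add $\sum_j\Delta_j\chi'_j$ to $U$.
4. Multiply $V$ by $\lambda^{1-d'}$, and multiply $R$, $U$ and the padding by $\lambda$.

The first three operations are compositions of shears. The last is a rational matrix of determinant one on $d'$ coordinates. It is therefore a product of elementary linear shears that do not involve the outputs.

*Step 2: the simulation.* Take the network of Prop. 2 for $\Phi$. Let $R_0=C_1(1+I)$ and $S=C_2(1+I)^2$, for large fixed integers $C_1$ and $C_2$. Start with $R=O^1=O^2=O^3=R_0$, with $U=R_0\xi_0$, and with all other coordinates zero.

Put $e_n=U_n-R_n\xi_n$. We show by induction that (4) holds and that
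$$R_n\ge R_0\lambda^n/2,\qquad\|e_n\|_\infty\le R_n/4,\qquad|V_n|\le R_n/4.\tag{6}$$
Under (6), operation 2 writes the kind of $\xi_n$ in $V$, and operation 3 adds exactly $R_n(\xi_{n+1}-\xi_n)$ to $U$. Prop. 2 then gives
$$R_{n+1}=\lambda R_n+O(1),\qquad e_{n+1}=\lambda e_n+O(1+\|\xi_{n+1}\|_\infty),\qquad|V_{n+1}|\le R_n/8+O(1).$$
Since $\|\xi_n\|_\infty=O(1+I+n)$, summing yields
$$R_n=\lambda^n(R_0+O(1)),\qquad\|e_n\|_\infty=O((1+I)\lambda^n).$$
So (6) propagates if $C_1$ is large.

The padding is $O(\lambda^n)$ and the outputs are $O(R_0\lambda^n)$. Hence $\|z_n\|_\infty=O(R_0(1+I+n)\lambda^n)$. As $\lambda<\Lambda^{1/2}$, condition (4) propagates if $C_2$ is large. We also take $C_2$ large enough that $k_n\ge n$ for all $n$.

*Step 3: the outputs.* By (6), $U^0_n-R_n/2$ is at least $R_n/4$ before the machine halts, and at most $-R_n/4$ afterwards. Let $\mathrm{med}_k$ be the median of the three output signals. By item 2 of Prop. 2, at each iteration at least two of them agree with the polygonal path, up to $O(1)$. Therefore:

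- if $\xi_n$ is not a halting configuration, then $\mathrm{med}_k\ge R_0-O(1)$ for all $k\le k_{n+1}$;
- if the machine halts, then $\mathrm{med}_k\le-c\lambda^n$ throughout round $n$, for all large $n$.

The median is an expression. Add a circuit for it, whose output node $f$ has signal $\kappa''\mathrm{med}_k+O(1)$.

*Step 4: the game.* Round every initial logit of the network, moving it by at most $1$, to a multiple of $\frac12\ln2$. The policies are then rational. Turn the network into a game by Lemma 2, and let $s$ be the matching pennies state of the first clock.

Add a state $o$ with zero reward, to which no state leads. At $o$, the action $a=-1$ leads to $\bot$. The action $a=+1$ leads to $f$, $s$ or $\bar s$, with probability $1/3$ each. Initialize $\theta_0(o)=\gamma Z_0(f)/6$, rounded in the same way. Since $v_k(s)+v_k(\bar s)=0$, Eq. (2) gives
$$\theta_k(o)=\gamma\kappa''\,\mathrm{med}_k/6+O(1).$$

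At every state the reward matrix is zero or a matching pennies matrix. So $v_*=0$, and
$$l_k(o)=\mu_k(+1|o)\,\frac\gamma3\,\big(l_k(f)+l_k(s)+l_k(\bar s)\big).$$
As in the proof of Thm. 1, $l_k(s)\ge|x_k(s)|$. As the policies are exchanged at $\bar s$, also $l_k(\bar s)\ge|y_k(s)|$. By Lemma 1, $|x_k(s)|+|y_k(s)|\ge1/2$ for all $k$ when $S$ is large. Thus
$$\frac\gamma6\,\mu_k(+1|o)\le l_k(o)\le\frac{\mu_k(+1|o)}{1-\gamma}.$$

Suppose that the machine has not halted after $n$ steps. For large $C_1$, Step 3 gives $\theta_k(o)\ge0$ for all $k\le k_{n+1}$. So $l_k(o)\ge\gamma/12$ for these $k$, which proves item 1.

Suppose that the machine halts. For all large $n$, each loss in round $n$ is $O(\exp(-c\lambda^n))$, and the round has $O(S\Lambda^{n/2})$ iterations. The losses are summable, which proves item 2. ∎

**Proof of Corollary 1.** Apply Thm. 2 to a machine with an undecidable halting set. Given $I$, let $D$ be a common denominator of the initial probabilities.

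Give each player $D$ actions. At each state $s$, let $D\mu_0(a|s)$ of the maximizer's actions be copies of $a$, and do the same for the minimizer. Starting from uniform policies, the multiplicative updates give equal probabilities to copies of the same action. The divergences, values and losses are therefore those of Thm. 2.

An algorithm as in item 1 would then decide whether the machine halts on $I$. For item 2, suppose that the machine halts after exactly $n$ steps. The regret at $o$ is then bounded, but its supremum is at least $(n-1)\gamma/12$, and no $k<n$ has $l_k(o)<\gamma/12$. A computable bound on either quantity would give a computable bound on $n$, and hence decide halting. ∎
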